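# Small Caterpillars: Capturing Colored Walks at Square-Root Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý showed that homomorphism counts over caterpillars of height $h$ are exactly as expressive as counts of walks colored by $h$ rounds of color refinement. We strengthen this characterization by bounding the size of the caterpillars. On graphs with $n$ vertices and maximum degree $\Delta$, colored walks of length at most $t$ are captured by caterpillars with at most $\sqrt{2nt(4\Delta)^h}$ vertices, and $2n(4\Delta)^{h/2}$ vertices suffice for all lengths together. For fixed $h$, we reduce the known bound $O(n^{h+1})$ to $\tilde O(n^{1+\lfloor h/2\rfloor})$ and prove the lower bound $\tilde\Omega(n^{1+\lfloor h/2\rfloor/2})$. At height two, the required size is therefore $\tilde\Theta(n^{3/2})$. The saving depends on the graphs being simple: for multigraphs, the required size is $\Theta(n^h)$ at every fixed height $h\ge1$.

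## 1 Introduction

Homomorphism counts are a standard way to describe what a graph invariant can detect. Counts over all graphs determine the isomorphism type (Lovász, 1967), and counts over trees correspond to color refinement (Dvořák, 2010; Dell et al., 2018). Černý (2025) introduced a hierarchy below trees. Its $h$-th level consists of the *caterpillars of height $h$*, which are paths with a rooted tree of height at most $h$ attached at each vertex. His characterization says that counting homomorphisms from these caterpillars is equivalent to counting walks colored by $h$ rounds of refinement.

This characterization gives no useful bound on size. Its proof produces caterpillars that grow at least exponentially with the walk length. The general dimension argument of Seppelt (2024) shows that $O(n^{h+1})$ vertices suffice for $n$-vertex graphs. *How large must a caterpillar be to detect a difference in colored walks?*

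A color at height $h$ describes an unfolding tree with up to about $\Delta^h$ vertices, so one might expect to need legs of that size. We show that about the square root suffices to tell two colors apart. The reason is a tradeoff. If the number of neighbors of some color takes $r$ different values, then interpolating on these values costs degree $r-1$. Realizing the values, however, takes at least $\binom r2$ edges. Suitable weights carry this tradeoff through all $h$ rounds.

| Target graphs | Height | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|---|
| simple | $2$ | $O(n^3)$ | $O(n^{3/2}\sqrt{\log n})$ | $\Omega(n^{3/2}/\sqrt{\log n})$ |
| simple | $h$ | $O(n^{h+1})$ | $\tilde O(n^{1+\lfloor h/2\rfloor})$ | $\tilde\Omega(n^{1+\lfloor h/2\rfloor/2})$ |
| multigraphs | $h$ | – | $O(n^h)$ | $\Omega(n^h)$ |

*Table 1: Size of a smallest distinguishing caterpillar in the worst case, for fixed height. A tilde hides powers of $\log n$.*

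We make three contributions.

1. We prove that the caterpillar characterization already holds for caterpillars with at most $\sqrt{2nt(4\Delta)^h}$ vertices (Theorem 3.3), with further savings at height two and at odd heights (Theorem 3.4).
2. We show that two vertices separated by $h$ rounds of color refinement are separated by a rooted tree of height at most $h$ with at most $\sqrt{2(4\Delta)^h}$ vertices, whatever the order of the graph (Theorem 3.2).
3. We prove lower bounds at every height (Section 4). They are tight for multigraphs, and tight up to a logarithmic factor for simple graphs at height two.

For simple graphs and $h\ge3$, a gap between the exponents remains. Proposition 4.3 relates it to the Prouhet–Tarry–Escott problem.

## 2 Preliminaries

Graphs are finite, nonempty, undirected and simple unless stated otherwise. We write $|G|$ for the number of vertices, $A$ for the adjacency matrix, and $\mathbf 1$ for the all-ones vector. The class $\mathcal G_{n,\Delta}$ consists of the graphs with at most $n$ vertices and maximum degree at most $\Delta$, where $n,\Delta\ge1$. In a *multigraph*, the off-diagonal entries of $A$ are arbitrary nonnegative integers, and neighbors, walks and homomorphisms are counted with multiplicity. Logarithms are binary.

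**Color refinement and walks.** The coloring $\chi^0$ is constant, and
$$\chi^{j+1}(u)=\big(\chi^j(u),\{\!\!\{\chi^j(v)\mid uv\in E\}\!\!\}\big).$$
For a word $\mathbf a=a_1\cdots a_t$, let $\mathsf{wr}^t(G,\chi^h)[\mathbf a]$ count the walks $v_1,\dots,v_t$ in $G$ with $\chi^h(v_i)=a_i$ for all $i$. The length of such a walk is $t$. We put $\mathsf{wr}^{\le t}=(\mathsf{wr}^1,\dots,\mathsf{wr}^t)$.

**Caterpillars and expressivity.** A caterpillar of height at most $h$ arises from rooted trees $L_1,\dots,L_t$ of height at most $h$, its *legs*, by joining consecutive roots. The roots form the *spine*. Let $\mathcal C_h$ be the class of these trees. Let $\mathcal C_{h,t}$ consist of those with at most $t$ legs, and $\mathcal C_{h,t}^{\le s}$ of those that also have at most $s$ vertices.

A graph $F$ *distinguishes* $G$ and $H$ if $\hom(F,G)\ne\hom(F,H)$. Two invariants are related by $\equiv$ on a class if they take equal values on the same pairs from that class. Taking lengths up to $t$ on both sides, Theorem 4.1 of Černý (2025) reads
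$$\hom(\mathcal C_{h,t},-)\equiv\mathsf{wr}^{\le t}(-,\chi^h).$$

**Required size.** Let $s_h(n,\Delta)$ be the least $s$ such that any two graphs in $\mathcal G_{n,\Delta}$ distinguished by a member of $\mathcal C_h$ are distinguished by a member with at most $s$ vertices. Put $s_h(n)=s_h(n,n)$. Define $s_h^{\mathrm{mult}}(n)$ in the same way for multigraphs with at most $n$ vertices.

**Rooted counts.** When comparing $G$ and $H$, we work in their disjoint union $\Gamma$. We write $N=|\Gamma|$, and $\Sigma_j$ for the set of $\chi^j$-colors occurring in $\Gamma$.

For $c\in\Sigma_j$ and $d\in\Sigma_{j-1}$, let $m_d(c)$ be the number of neighbors of color $d$ of a vertex of color $c$. The numbers $m_d(c)$ determine $c$. This follows by induction, because they determine the neighbor colors in all earlier rounds.

For a rooted tree $T$, let $f_T(u)$ count the homomorphisms $T\to\Gamma$ that send the root to $u$. If $T_1,\dots,T_r$ are the subtrees at the children of the root, then $f_T=\prod_i Af_{T_i}$ pointwise. Hence, if $T$ has height at most $j$, we may view $f_T$ as a function on $\Sigma_j$. Fixing the image of the spine gives Černý's counting formula for a caterpillar $F\in\mathcal C_h$ with legs $L_1,\dots,L_t$:
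$$\hom(F,G)=\sum_{\mathbf a\in\Sigma_h^t}\mathsf{wr}^t(G,\chi^h)[\mathbf a]\prod_{i=1}^t f_{L_i}(a_i).\tag{1}$$

For real $s\ge1$, let $U_j(s)$ be the linear span of the functions $f_T$ with $T$ of height at most $j$ and $|T|\le s$. Adding a new root and identifying roots give
$$\mathbf 1\in U_j(1),\qquad A\,U_{j-1}(s)\subseteq U_j(s+1),\qquad U_j(s)\cdot U_j(s')\subseteq U_j(s+s'-1).\tag{2}$$
A set $S\subseteq\Sigma_j$ is *spanned at cost $s$* if every function $S\to\mathbb R$ is the restriction of a member of $U_j(s)$.

## 3 Constructing Small Caterpillars

Part I shows that the legs have few colors to separate in total. Part II bounds the cost of separating a given number of colors. Part III combines the two bounds. The proofs are in Appendix A.

### 3.1 Part I: Colors Along the Spine

Suppose that $G$ and $H$ differ in their $\chi^h$-colored walks, and let $t$ be the least length at which they differ. Put
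$$\mu=\mathsf{wr}^t(G,\chi^h)-\mathsf{wr}^t(H,\chi^h),\qquad S_i=\{a_i\mid\mu[\mathbf a]\ne0\}.$$

**Lemma 3.1.** *The following hold, also for multigraphs.*

*(a) We have $\sum_{i=1}^t|S_i|\le N$. In particular, $t\le N$.*

*(b) If each $S_i$ is spanned at cost $s_i$, then a caterpillar in $\mathcal C_{h,t}$ with at most $\sum_i s_i$ vertices distinguishes $G$ and $H$.*

### 3.2 Part II: Small Legs

**Theorem 3.2.** *If $\Gamma$ has maximum degree at most $\Delta$, then every nonempty set $S\subseteq\Sigma_h$ is spanned at cost $\sqrt{|S|\,(4\Delta)^h}$.*

Taking $|S|=2$ gives the bound for separating two vertices stated in the introduction.

*Sketch of proof.* We single out one color of $S$ by repeatedly splitting $S$ according to a neighbor count $m_d$ and keeping the lightest part. Reading $m_d$ requires singling out $d$ among the colors whose counts still vary. We do this recursively, weighting each such color by the edges that lead to it.

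### 3.3 Part III: The Bounded Characterization

**Theorem 3.3 (main theorem).** *Let $h\ge0$ and $t,n,\Delta\ge1$, and put*
$$s=\sqrt{2n\cdot\min(t,2n)\cdot(4\Delta)^h}.$$
*Then on $\mathcal G_{n,\Delta}$,*
$$\hom(\mathcal C_{h,t}^{\le s},-)\equiv\mathsf{wr}^{\le t}(-,\chi^h).$$
*In particular, $s_h(n,\Delta)\le 2n(4\Delta)^{h/2}$.*

For $t=1$, the theorem says that $h$ rounds of color refinement are captured by trees of height at most $h$ with at most $\sqrt{2n(4\Delta)^h}$ vertices. For unrestricted length, we can save more in two cases.

**Theorem 3.4.**

*(a) For odd $h$, we have $s_h(n)\le 2n\,(2n\log 4n)^{(h-1)/2}$.*

*(b) For $\Delta\ge2$, we have $s_2(n,\Delta)=O(n\sqrt{\Delta\log\Delta})$.*

> The legs together have at most $2n$ colors to separate. Each further round of refinement multiplies the size bound by only $2\sqrt\Delta$.

## 4 Bounding the Size from Below

The lower bounds share one construction. A *tower* provides two colors that only large legs can separate. A parity *chain* then forces a caterpillar to separate them at many positions. The proofs are in Appendix B.

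### 4.1 Large Caterpillars Are Necessary

**Theorem 4.1.** *For $h\ge1$, $\Delta\ge20$ and $n\ge(h+1)\Delta$,*
$$s_h(n,\Delta)\ \ge\ \frac{n}{16(h+1)}\left(\frac{\Delta}{5\log\Delta}\right)^{\lfloor h/2\rfloor/2}.$$

The choice $\Delta=\lfloor n/(h+1)\rfloor$ gives the lower bounds for simple graphs in Table 1. Throughout the range of the theorem, $s_2(n,\Delta)$ is within a factor $O(\sqrt{\log\Delta})$ of $n\sqrt\Delta$. For $h\ge2$ and sufficiently large $\Delta$ in this range, we also obtain $s_h(n,\Delta)=n\Delta^{\Theta(h)}$ with absolute constants.

### 4.2 Multigraphs Admit No Square-Root Saving

**Theorem 4.2.** *For every fixed $h\ge1$, we have $s_h^{\mathrm{mult}}(n)=\Theta(n^h)$.*

Thus an argument that uses only the dimension of the adjacency matrix cannot give an exponent below $h$.

### 4.3 The Remaining Gap Involves Equal Power Sums

The Prouhet–Tarry–Escott problem asks for the least size $z$ of two distinct integer multisets whose power sums agree for the exponents $0,\dots,k-1$. The classical bounds are $k\le z=O(k^2)$ (Borwein and Ingalls, 1994).

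**Proposition 4.3.** *Suppose that the lower bound at height three is tight, that is, $s_3(n)\le n^{3/2+o(1)}$. Then, for every fixed $C$, two such multisets with entries in $[1,k^C]$ must have size $z\ge k^{2-o(1)}$.*

To our knowledge, this conclusion is open.

## 5 Related Work

The closest work is Černý (2025), whose characterization we strengthen. Černý (2026) extends it to simplicial walks and improves the associated canonization. Lu and Li (2026) study height-one counts through the algebra generated by the adjacency and degree matrices. At height one, a linear size bound also follows from standard facts about weighted automata, so our bounds are of interest mainly for $h\ge2$.

Seppelt (2024) bounds the size of distinguishing graphs in recognizable classes; see also Černý and Seppelt (2025). For pathwidth at most $p$, the bound is $O(n^{p+1})$. Since $\mathcal C_h$ has pathwidth at most $h$ for $h\ge1$, this gives the earlier bounds in Table 1. For treewidth $k\ge3$ and unrestricted depth, Lichter and Vinall-Smeeth (2026) prove a size lower bound of $2^{\Omega(n^{k/2})}$. Further bounds for higher treewidth appear in the preprint arXiv:2612.37711. We know of no earlier superlinear lower bound for caterpillars of fixed height.

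Several of our tools are established ones. Interpolation in neighbor counts follows Dvořák (2010). Lemma 3.1(a) is a form of the Hankel-rank argument for weighted automata (Schützenberger, 1961). Passing to the lightest part is a weighted version of the folklore halving argument. Our chain is a parity construction in the style of Cai et al. (1992). Lemma B.3 is the classical pigeonhole argument for equal power sums, and such sums were used to construct indistinguishable trees by Aliste-Prieto et al. (2017). The only external theorem needed in our proofs is due to Borwein et al. (1999), and it is used only for Theorem 3.4(b).

## 6 Conclusion

Colored walks at height $h$ are captured by caterpillars with $2n(4\Delta)^{h/2}$ vertices, which roughly halves the previously known exponent. We determined the optimal exponent for simple graphs at height two and for multigraphs at every height. For simple graphs and $h\ge3$, it lies between $1+\frac12\lfloor h/2\rfloor$ and $1+\lfloor h/2\rfloor$, and its exact value remains open. Another question is whether the square-root saving extends to simplicial walks.

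## References

- J. Aliste-Prieto, A. de Mier, J. Zamora. On trees with the same restricted $U$-polynomial and the Prouhet–Tarry–Escott problem. *Discrete Math.* 340, 2017.
- P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79, 1999.
- P. Borwein, C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.* 40, 1994.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- M. Černý. Caterpillar GNN: Replacing message passing with graph-level aggregation. arXiv:2506.06784, 2025.
- M. Černý. On numbers of simplicial walks and equivalent canonizations for graph recognition. arXiv:2601.09506, 2026.
- M. Černý, T. Seppelt. Homomorphism indistinguishability, multiplicity automata equivalence, and polynomial identity testing. arXiv:2512.13058, 2025.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
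- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.
- T. Erdélyi. The number of real zeros of polynomials with constrained coefficients. arXiv:2409.09553, 2024.
- M. Lichter, H. Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.
- L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18, 1967.
- Z. Lu, P. Li. Adjacency-degree algebras and spectral determination of graphs. arXiv:2607.21494, 2026.
- M. P. Schützenberger. On the definition of a family of automata. *Inform. Control* 4, 1961.
- T. Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. *MFCS*, 2024. arXiv:2402.08989.
- Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. Preprint, arXiv:2612.37711, 2026.

## Appendix A: Separating Colors by Small Trees

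### A.1 The Spine

**Proof of Lemma 3.1.** (a) Let $P_c$ be the diagonal projection onto the vertices of color $c\in\Sigma_h$. Let $\eta$ be the vector equal to $1$ on $G$ and $-1$ on $H$. For every word $\mathbf b$ of length $\ell$,
$$\mathbf 1^\top P_{b_1}AP_{b_2}\cdots AP_{b_\ell}\,\eta=\mathsf{wr}^\ell(G,\chi^h)[\mathbf b]-\mathsf{wr}^\ell(H,\chi^h)[\mathbf b].$$
For each pair $(i,c)$ with $c\in S_i$, choose a word $\mathbf a$ with $a_i=c$ and $\mu[\mathbf a]\ne0$, and set
$$\mathbf x_{i,c}=\mathbf 1^\top P_{a_1}A\cdots AP_{a_i},\qquad \mathbf y_{i,c}=P_{a_i}A\cdots AP_{a_t}\,\eta .$$

If $c\ne d$, then $\mathbf x_{i,c}\mathbf y_{j,d}=0$ because $P_cP_d=0$. If $c=d$, the product is the difference of the two counts for a word of length $t+i-j$. It vanishes for $i<j$ by minimality of $t$, and it equals $\mu[\mathbf a]\ne0$ for $i=j$.

Order the pairs by their first coordinate. The matrix of these products is then triangular with nonzero diagonal. Its order is $\sum_i|S_i|$ and its rank is at most $N$. Finally, each $S_i$ is nonempty, so $t\le N$.

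(b) Consider the multilinear form
$$\Phi(g_1,\dots,g_t)=\sum_{\mathbf a}\mu[\mathbf a]\prod_i g_i(a_i).$$
Fix $\mathbf b$ with $\mu[\mathbf b]\ne0$. Choose $g_i\in U_h(s_i)$ whose restriction to $S_i$ is the indicator of $b_i$. Then $\Phi(g_1,\dots,g_t)=\mu[\mathbf b]\ne0$. By multilinearity, there are legs $L_i$ of height at most $h$ with $|L_i|\le s_i$ and $\Phi(f_{L_1},\dots,f_{L_t})\ne0$. By (1), their caterpillar distinguishes $G$ and $H$. ∎

### A.2 Isolating a Color

A color $c$ is *isolated in $S\subseteq\Sigma_j$ at cost $s$* if $c\in S$ and some member of $U_j(s)$ is $1$ at $c$ and $0$ on $S\setminus\{c\}$.

**Observation A.1.** *If every nonempty subset $S'\subseteq S$ has an element isolated in $S'$ at cost $s$, then $S$ is spanned at cost $s$.*

*Proof.* Remove isolated elements one at a time. The corresponding functions form a triangular basis of $\mathbb R^S$. ∎

**The splitting procedure.** Let $j\ge1$, let $S\subseteq\Sigma_j$ be nonempty, and let $\pi$ assign positive weights to $S$. Write $\pi(Z)$ for the total weight of a subset $Z$. Start with $Z_0=S$. While $|Z_{i-1}|>1$, perform the following steps.

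1. Let $D_i$ be the set of $d\in\Sigma_{j-1}$ for which $m_d$ is not constant on $Z_{i-1}$. This set is nonempty, since neighbor counts determine the color.
2. Choose a color $d_i$ that is isolated in $D_i$ at some cost $s_i$. The rule for this choice is specified in each application.
3. Partition $Z_{i-1}$ by the value of $m_{d_i}$. Let $r_i$ be the number of parts, and let $Z_i$ be a part of least weight.

The procedure ends with a singleton $Z_\ell=\{c\}$. The ratios $\lambda_i=\pi(Z_{i-1})/\pi(Z_i)$ satisfy
$$\lambda_i\ge r_i\ge2,\qquad\prod_{i=1}^\ell\lambda_i=\frac{\pi(S)}{\pi(c)}.\tag{3}$$

**Lemma A.2.** *The color $c$ is isolated in $S$ at cost $1+\sum_{i=1}^\ell(r_i-1)s_i$.*

*Proof.* Let $g_i\in U_{j-1}(s_i)$ isolate $d_i$ in $D_i$. We have $Ag_i=\sum_d g_i(d)\,m_d$, and the terms with $d\notin D_i$ are constant on $Z_{i-1}$. Hence, on $Z_{i-1}$, the function $Ag_i$ equals $m_{d_i}$ plus a constant.

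By interpolation, there is a polynomial $q_i$ of degree at most $r_i-1$ such that $q_i(Ag_i)$ is $1$ on $Z_i$ and $0$ on $Z_{i-1}\setminus Z_i$. The product $\prod_i q_i(Ag_i)$ is $1$ at $c$. Every other color of $S$ lies in some $Z_{i-1}\setminus Z_i$, where the $i$-th factor vanishes. The cost follows from (2). ∎

**Lemma A.3.** *For $\ell\ge0$ and real numbers $\lambda_1,\dots,\lambda_\ell\ge2$,*
$$\Big(1+\sum_i\sqrt{2(\lambda_i-1)}\Big)^2\le4\prod_i\lambda_i .$$

*Proof.* The case $\ell=0$ is immediate. For $\ell\ge1$, write $\lambda_i=2(1+y_i)$ with $y_i\ge0$. By Cauchy–Schwarz, the left side is at most
$$(1+2\ell)\Big(1+\sum_i(\lambda_i-1)\Big)=(1+2\ell)\Big(1+\ell+2\sum_i y_i\Big)\le(1+2\ell)(1+\ell)\prod_i(1+y_i).$$
It remains to check that $(1+2\ell)(1+\ell)\le4\cdot2^\ell$. For $\ell=1,2,3$, the left side is $6,15,28$. From then on, it less than doubles at each step. ∎

**Lemma A.4.** *Let $\Gamma$ have maximum degree at most $\Delta$. For every $j\ge0$, every nonempty $S\subseteq\Sigma_j$ and all positive weights $\pi$ on $S$, some color $c$ is isolated in $S$ at cost*
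$$\sqrt{(4\Delta)^j\,\pi(S)/\pi(c)}.$$

*Proof.* We use induction on $j$. For $j=0$, the set $S$ is a singleton and the function $\mathbf 1$ suffices.

For $j\ge1$, run the splitting procedure. In step 2, give each $d\in D_i$ the weight
$$\rho(d)=\sum_{c'\in Z_{i-1}}\pi(c')\,m_d(c').$$
This is positive because $m_d$ is nonnegative and not constant on $Z_{i-1}$. By induction, we can choose $d_i$ with
$$s_i^2=(4\Delta)^{j-1}\rho(D_i)/\rho(d_i).$$

The degree bound gives $\rho(D_i)\le\Delta\,\pi(Z_{i-1})$. On the other hand, $m_{d_i}$ takes $r_i$ distinct nonnegative integer values on $Z_{i-1}$, each on a part of weight at least $\pi(Z_i)$. Therefore
$$\rho(d_i)\ge\big(0+1+\dots+(r_i-1)\big)\,\pi(Z_i)=\binom{r_i}{2}\pi(Z_i).$$
Put $B=\Delta(4\Delta)^{j-1}\ge1$. Using $r_i\le\lambda_i$, we obtain
$$(r_i-1)^2s_i^2\le 2B\lambda_i\Big(1-\frac1{r_i}\Big)\le2B(\lambda_i-1).$$
By Lemmas A.2 and A.3 and by (3), the final color $c$ is isolated at a cost whose square is at most
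$$B\Big(1+\sum_i\sqrt{2(\lambda_i-1)}\Big)^2\le4B\prod_i\lambda_i=(4\Delta)^j\,\frac{\pi(S)}{\pi(c)}.\qquad∎$$

**Proof of Theorem 3.2.** Apply Lemma A.4 with unit weights to every nonempty subset of $S$, and use Observation A.1. ∎

**Proof of Theorem 3.3.** If $\mathsf{wr}^{\le t}$ agrees on $G$ and $H$, then so do all counts over $\mathcal C_{h,t}$, by (1).

Otherwise, let $t'\le t$ be the least length at which the walk counts differ. Lemma 3.1 gives $t'\le N\le2n$. Together with Theorem 3.2, it provides a distinguishing caterpillar in $\mathcal C_{h,t'}$ whose number of vertices is at most
$$\sum_{i=1}^{t'}\sqrt{|S_i|(4\Delta)^h}\le\sqrt{t'\,(4\Delta)^h\sum_i|S_i|}\le\sqrt{2n\,t'(4\Delta)^h}\le s.\qquad∎$$

### A.3 Saving the Last Round

**Lemma A.5.** *Let $\Gamma$ be a graph or multigraph, and let $h\ge1$. Suppose that for all distinct $c,c'\in\Sigma_h$, some $g\in U_{h-1}(\sigma)$ satisfies $(Ag)(c)\ne(Ag)(c')$. This holds in particular when $\Sigma_{h-1}$ is spanned at cost $\sigma$.*

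*Then every nonempty $S\subseteq\Sigma_h$ is spanned at cost $|S|\sigma$. If $G$ and $H$ differ in their $\chi^h$-colored walks, then a member of $\mathcal C_h$ with at most $N\sigma$ vertices distinguishes them.*

*Proof.* If $\Sigma_{h-1}$ is spanned at cost $\sigma$, take for $g$ the indicator of a color $d$ with $m_d(c)\ne m_d(c')$.

Now fix $c\in S$. For each other $c'\in S$, an affine function of a suitable $Ag$ is $1$ at $c$ and $0$ at $c'$. By (2), the product of these functions isolates $c$ in $S$ at cost $1+(|S|-1)\sigma\le|S|\sigma$. The last claim follows from Lemma 3.1. ∎

**Proof of Theorem 3.4(a).** Let $w(c)$ be the number of vertices of color $c$ in $\Gamma$. Define
$$\alpha_0=1,\qquad\alpha_1=N,\qquad\alpha_j=N\log(2N)\,\alpha_{j-2}\quad(j\ge2).$$
We claim that every nonempty $S\subseteq\Sigma_j$ has an element $c$ isolated at some cost $s\le\alpha_j$, where in addition $s\,w(c)\le N\alpha_{j-1}$ if $j\ge1$.

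This is clear for $j=0$. For $j\ge1$, run the splitting procedure with $\pi=w$, choosing $d_i$ and $s_i$ by the induction hypothesis. Put $s=1+\sum_i(r_i-1)s_i$. By (3),
$$s\le\alpha_{j-1}\Big(1+\sum_i(r_i-1)\Big)\le\alpha_{j-1}\prod_i r_i\le\frac{N\alpha_{j-1}}{w(c)}.$$
This proves the additional bound, and it also gives $s\le\alpha_1$ when $j=1$.

Let $j\ge2$. Since $\Gamma$ is simple, $m_{d_i}$ takes values in $\{0,\dots,w(d_i)\}$. Hence $(r_i-1)s_i\le w(d_i)s_i\le N\alpha_{j-2}$. By (3), we have $\ell\le\log N$, so $s\le1+N\alpha_{j-2}\log N\le\alpha_j$. This proves the claim.

For odd $h$, Observation A.1 now shows that $\Sigma_{h-1}$ is spanned at cost $\alpha_{h-1}=(N\log2N)^{(h-1)/2}$. Apply Lemma A.5 with $N\le 2n$. ∎

For height two, we use the following result of Borwein et al. (1999); see also Erdélyi (2024).

**Theorem A.6.** *There is an absolute constant $c_0$ with the following property. If $M\ge1$ and $p(z)=\sum_{i=0}^D p_iz^i$ satisfies $|p_0|=1$ and $|p_i|\le M$ for all $i$, then $p$ vanishes at $1$ to order at most $c_0\sqrt{D(1+\log M)}$.*

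**Proof of Theorem 3.4(b).** Identify the colors in $\Sigma_1$ with vertex degrees. For distinct $c,c'\in\Sigma_2$, consider
$$p(z)=\sum_d\big(m_d(c)-m_d(c')\big)z^d .$$
This polynomial is nonzero, has degree at most $\Delta$, and has integer coefficients of absolute value at most $\Delta$. Apply Theorem A.6 after dividing $p$ by its lowest nonzero term. It follows that the order $k$ to which $p$ vanishes at $1$ is $O(\sqrt{\Delta\log\Delta})$.

The function $g(d)=d(d-1)\cdots(d-k+1)$ is a polynomial of degree $k$ in $A\mathbf 1$, so $g\in U_1(k+1)$. Moreover,
$$(Ag)(c)-(Ag)(c')=p^{(k)}(1)\ne0.$$
Lemma A.5 completes the proof. ∎

## Appendix B: Towers and Parity Chains

### B.1 The Construction

**Towers.** A *tower* of height $h\ge1$ has finite layers $V_0,\dots,V_h$, where $V_h=\{+1,-1\}$. Each $u\in V_j$ with $j\ge1$ has an integer *value* $a(u)$, and $a(\pm1)=\pm1$ on $V_h$. Consecutive layers are joined by multiplicity matrices $M_j\in\mathbb N^{V_j\times V_{j-1}}$, subject to three conditions.

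- **(T1)** The sum of row $u$ of $M_1$ is $a(u)$ plus a constant.
- **(T2)** For each $j\ge2$, all columns of $M_j$ have the same sum.
- **(T3)** For each $j\ge2$, there are an integer $k_j\ge1$ and finitely supported functions $\beta_j,\delta_j\colon\mathbb Z\to\mathbb R$, with $\delta_j\ne0$, such that
$$\sum_{v\in V_{j-1}:\,a(v)=e}M_j[u,v]=\beta_j(e)+a(u)\,\delta_j(e)\qquad(u\in V_j,\ e\in\mathbb Z),$$
and $\sum_e\delta_j(e)P(e)=0$ for every polynomial $P$ of degree less than $k_j$.

Put $\sigma_1=1$ and $\sigma_j=k_j\sigma_{j-1}$. We call $\sigma_h$ the *strength* of the tower.

**The chain.** For $t\ge3$, the chain has the vertices $(i,x,y)$ with *position* $i\in\{1,\dots,t\}$ and $x,y\in\{\pm1\}$. Its edges join

- $(i,x,y)$ and $(i+1,x',y')$ whenever $y=x'$;
- $(1,x,y)$ and $(1,-x,y')$, for all $x,y,y'$;
- $(t,x,y)$ and $(t,x',-y)$, for all $x,x',y$.

The chain is 4-regular. The *$G$-sign* of $(i,x,y)$ is $y$ if $i=1$, is $xy$ if $1<i<t$, and is $x$ if $i=t$. The *$H$-sign* is the same, except that it is $-x$ at position $t$. Under either signing, every position has two vertices of each sign.

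Let $\theta_i$ negate $y$ at positions $i,\dots,t-1$ and negate $x$ at positions $i+1,\dots,t$. In particular, $\theta_t$ is the identity. Each $\theta_i$ is a position-preserving automorphism of the chain, and
$$\operatorname{sign}_H(\theta_i u)=\operatorname{sign}_G(u)\quad\text{for every }u\text{ outside position }i.\tag{4}$$

**The graphs.** Let $t=qb$. Take $q$ copies of the tower without its top layer, and assign $b$ positions of the chain to each copy. Join a chain vertex of sign $\varepsilon$ to each $v\in V_{h-1}$ of its copy by $M_h[\varepsilon,v]$ edges. The two signings define graphs $G$ and $H$ on the same vertex set. They are simple if all entries of the matrices $M_j$ are $0$ or $1$.

In $\Gamma=G\sqcup H$, *level* $j<h$ consists of all copies of $V_j$. Level $h$ consists of both chains, and the value of a chain vertex is its sign. By (T2) and (T3), we have the following regularity.

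**(R)** For $j\ge1$, the numbers of neighbors that a vertex of level $j$ has in levels $j$ and $j+1$ depend only on $j$. For $j\ge2$, so does its number of neighbors in level $j-1$.

**Lemma B.1.**

*(a) For $i<j$, the coloring $\chi^i$ is constant on level $j$.*

*(b) For $j\ge1$, two vertices of level $j$ have the same $\chi^j$-color if and only if they have the same value.*

*(c) Every vertex outside the chain has the same $\chi^h$-color in $G$ as in $H$.*

*(d) Let $j\ge1$, and let $T$ be a rooted tree of height at most $j-1$. On level $j$, the function $Af_T$ is an affine function of the value. It is constant there if $|T|<\sigma_j$.*

*Proof.* (a) Use induction on $i$, the case $i=0$ being clear. If $1\le i<j$, then $\chi^{i-1}$ is constant on each of the levels $j-1,j,j+1$ that exist. Now apply (R).

(b) Use induction on $j$. For $j=1$, the degree is the value plus a constant, by (T1) and (R). Let $j\ge2$ and let $u$ lie in level $j$. By (a) and (R), neither $\chi^{j-1}(u)$ nor the multiset of $\chi^{j-1}$-colors of the neighbors in levels $j$ and $j+1$ depends on $u$. The values of the remaining neighbors have multiplicities $\beta_j+a(u)\delta_j$. By induction, these values correspond bijectively to their colors. The claim follows since $\delta_j\ne0$.

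(c) We show the claim for $\chi^i$ by induction on $i\le h$. A vertex outside the chain has the same neighbors outside the chain in both graphs. It also has the same number of chain neighbors, and by (a) these all share one $\chi^{i-1}$-color.

(d) Use induction on $j$. For $j=1$, the tree is a single vertex, $Af_T$ is the degree, and $|T|<\sigma_1$ is impossible.

Let $j\ge2$, and write $f_T=\prod_iAf_{T_i}$ using the subtrees below the root. By induction, on level $j-1$ each factor is affine in the value, and it is constant unless $|T_i|\ge\sigma_{j-1}$. Thus, on level $j-1$, the function $f_T$ is a polynomial $P$ in the value with $\deg P\le|T|/\sigma_{j-1}$. By (a), $f_T$ is constant on each of the levels $j$ and $j+1$. Hence, for $u$ in level $j$,
$$(Af_T)(u)=\text{const}+a(u)\sum_e\delta_j(e)P(e).$$
If $|T|<\sigma_j$, then $\deg P<k_j$, and the sum vanishes by (T3). ∎

### B.2 Only Large Caterpillars Detect the Twist

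**Proposition B.2.** *Some member of $\mathcal C_h$ distinguishes $G$ and $H$, and every such member has at least $(t-2)\sigma_h$ vertices.*

*Proof.* **The colored walks differ.** Extend $\theta_i$ by the identity outside the chain. By (4), it is an isomorphism from $G$ to $H$ once position $i$ is deleted from both. By Lemma B.1(b) and (c), this isomorphism preserves the $\chi^h$-colors computed in the full graphs. Group the walks that miss some position by the least position $i$ they miss. The map $\theta_i$ shows that each group contributes equally to $\mathsf{wr}^t$ in both graphs.

A walk of length $t$ that visits all positions runs through the chain in increasing or decreasing order. Suppose that its vertices at positions $1,\dots,t-1$ all have sign $+1$. This forces $y=1$ at position $1$, then $x=y=1$ at each inner position, and finally $x=1$ at position $t$. The vertex at position $t$ therefore has sign $+1$ in $G$ and sign $-1$ in $H$. So traversals with all signs $+1$ exist in $G$ but not in $H$.

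By Lemma B.1(b), we conclude that $\mathsf{wr}^t(G,\chi^h)\ne\mathsf{wr}^t(H,\chi^h)$. Applying Lemma A.5 successively at heights $1,\dots,h$ gives a distinguishing member of $\mathcal C_h$.

**Small caterpillars have equal counts.** Let $F\in\mathcal C_h$ satisfy $|F|<(t-2)\sigma_h$, and fix its spine and legs. For a spine vertex $z$, write $L_z$ for its leg. For a vertex $w$ off the spine, let $T_w$ be the subtree of its leg rooted at $w$. It has height at most $h-1$.

Given a map $\varphi$ from $V(F)$ to the common vertex set of $G$ and $H$, let $K$ consist of those $v$ for which the whole path from $v$ to the root of its leg is mapped into the chain. The *pattern* of $\varphi$ records

- the set $K$,
- the position $p(v)$ of $\varphi(v)$ for each $v\in K$, and
- the image $\tau(z)=\varphi(z)$ of each spine vertex $z\notin K$, which lies outside the chain.

It suffices to show that every pattern contributes equally to $\hom(F,G)$ and $\hom(F,H)$.

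Fix a pattern. The legs at spine vertices outside $K$ are unconstrained below their roots. A child $w\notin K$ of a vertex in $K$ must be mapped outside the chain, and the rest of $T_w$ is unconstrained. Therefore the contribution of the pattern is
$$\prod_{z}f_{L_z}(\tau(z))\cdot\prod_{zz'}A[\tau(z),\tau(z')]\cdot\prod_C W_C .\tag{5}$$
Here $z$ ranges over the spine vertices outside $K$, $zz'$ over the edges between them, and $C$ over the components of $F[K]$. The last factors are
$$W_C=\sum_\psi\prod_{v\in C}g_v(\psi(v)),$$
where $\psi$ ranges over the homomorphisms from $C$ to the chain with positions $p$. For a chain vertex $u$ at position $p(v)$,
$$g_v(u)=\prod_{\substack{z\notin K\text{ on the spine}\\ zv\in E(F)}}A[u,\tau(z)]\ \cdot\prod_{\substack{w\notin K\\ w\text{ child of }v}}\ \sum_{u'\text{ outside the chain}}A[u,u']\,f_{T_w}(u').$$
The first two products in (5) agree in $G$ and $H$, by Lemma B.1(c) and because the graphs coincide outside the chain.

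Now consider $g_v$. Each factor $A[u,\tau(z)]$ is a function of the sign of $u$, and it is the same function in both graphs. The factor for a child $w$ equals $(Af_{T_w})(u)$ minus a constant, because the chain is 4-regular and $f_{T_w}$ is constant on level $h$. By Lemma B.1(d), this factor is also the same function of the sign in both graphs, and it is constant unless $|T_w|\ge\sigma_h$.

The trees $T_w$ that occur are pairwise disjoint, so at most $t-3$ of them have $\sigma_h$ or more vertices. A component $C$ meets the spine in an interval, so at most two spine edges leave it. Hence $g_v$ is nonconstant for at most $t-1$ vertices $v\in C$. There is thus a position $i$ such that $g_v$ is constant for all $v\in C$ with $p(v)=i$.

By (4), the bijection $\psi\mapsto\theta_i\circ\psi$ matches the terms of $W_C$ in $G$ with equal terms of $W_C$ in $H$. So (5) has the same value in both graphs. ∎

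### B.3 Simple Towers from Equal Power Sums

Call a finite multiset $X$ of integers *$k$-balanced* if $X\ne-X$ and $\sum_{x\in X}x^i=0$ for every odd positive $i<k$. Every polynomial of degree less than $k$ then has the same sum over $X$ as over $-X$. For example, $\{1\}$ is $1$-balanced.

**Lemma B.3.** *For every integer $R\ge5$, there is a $k$-balanced set $X\subseteq[-R,R]$ with $|X|\le R$ and $k\ge\sqrt{R/\log R}$.*

*Proof.* Let $m$ be the largest integer with $m(m+1)\log R<R$. Since $R\ge5$, we have $m\ge1$. For $i\ge1$, the $i$-th power sum of a subset of $\{1,\dots,R\}$ lies in $[0,R^{i+1})$. The vector of power sums with exponents $1,3,\dots,2m-1$ therefore takes at most $R^{m(m+1)}<2^R$ values.

Choose distinct subsets $P,Q$ with the same vector. Then $X=(P\setminus Q)\cup-(Q\setminus P)$ is $k$-balanced for $k=2m+1$, and $|X|\le R$. By maximality of $m$, we have $k^2\ge(m+1)(m+2)\ge R/\log R$. ∎

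**Lemma B.4.** *For $1\le j<h$, let $X_j\subseteq[-R_j,R_j]$ be $k_{j+1}$-balanced, where $R_j$ is a positive integer. Put $R_h=1$. Then there is a tower of strength $k_2\cdots k_h$ with $0$–$1$ matrices and layer sizes*
$$|V_0|=2R_1,\qquad|V_j|=4R_{j+1}|X_j|\quad(1\le j<h).$$
*For $j\ge2$, exactly half of the entries in each row and each column of $M_j$ are $1$.*

*Proof.* For $1\le j<h$, form $V_j$ from $2R_{j+1}$ *positive packets* and equally many *negative packets*. A positive packet has one vertex for each element of $X_j$, with that element as its value. A negative packet is defined in the same way from $-X_j$. Each layer $V_j$ with $1\le j\le h$ can then be partitioned into pairs $u,\bar u$ of opposite values.

Join each $u\in V_1$ to any $R_1+a(u)$ vertices of $V_0$. This gives (T1).

For $j\ge2$ and each pair $u,\bar u$ in $V_j$, join $u$ to all vertices of $R_j+a(u)$ positive packets and $R_j-a(u)$ negative packets of $V_{j-1}$. Join $\bar u$ to the remaining vertices of $V_{j-1}$. These form $R_j+a(\bar u)$ positive and $R_j-a(\bar u)$ negative packets.

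Every row of $M_j$ covers half of the packets, and every column has exactly one $1$ for each pair. This gives (T2) and the last claim. Condition (T3) holds with
$$\beta_j=R_j(\mathbf 1_{X_{j-1}}+\mathbf 1_{-X_{j-1}}),\qquad\delta_j=\mathbf 1_{X_{j-1}}-\mathbf 1_{-X_{j-1}},$$
where $\mathbf 1_X$ is the multiplicity function of $X$. ∎

**Proof of Theorem 4.1.** Put $R=\lfloor\Delta/4\rfloor$, so that $R\ge5$ and $R\ge\Delta/5$. Take $X$ and $k$ from Lemma B.3. Apply Lemma B.4 with $(X_j,R_j)=(X,R)$ for odd $j<h$ and $(X_j,R_j)=(\{1\},1)$ for even $j<h$. Every layer has at most $4R$ vertices, and the strength is
$$k^{\lfloor h/2\rfloor}\ge\left(\frac{\Delta}{5\log\Delta}\right)^{\lfloor h/2\rfloor/2}.$$

Build $G$ and $H$ with $b=R$ and $q=\lfloor n/(4R(h+1))\rfloor\ge1$. Each graph has at most $q(4Rh+4R)\le n$ vertices. A vertex of level $1\le j<h$ has at most $2R$ neighbors in each adjacent level. A vertex of level $0$ has at most $4R$ neighbors, and a chain vertex has at most $2R+4$. Thus $G,H\in\mathcal G_{n,\Delta}$.

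Finally, $t=qR$ satisfies $t\ge n/(8(h+1))$ and $t\ge5$. Hence $t-2\ge n/(16(h+1))$, and Proposition B.2 gives the bound. ∎

**Proof of Proposition 4.3.** Let $P,Q$ be the two multisets. We may assume that $C\ge3$ is an integer, that $z\le k^2$, and that $k\ge5$.

The multiset $X_1=P\uplus(-Q)$ is $k$-balanced and has size $2z$. Put $R_1=k^C$ and $R_2=\lfloor k^C/z\rfloor\ge5$, and take $X_2\subseteq[-R_2,R_2]$ from Lemma B.3. Lemma B.4 gives a tower of height three. With $q=1$ and $t=k^C$, the resulting graphs have at most $18k^C$ vertices. By Proposition B.2,
$$s_3(18k^C)\ge(k^C-2)\,k\sqrt{R_2/\log R_2}\ge k^{3C/2-o(1)}\,\frac{k}{\sqrt z}.$$
By assumption, the left side is at most $k^{3C/2+o(1)}$. Hence $z\ge k^{2-o(1)}$. ∎

### B.4 Towers with Multiplicities

**Proof of Theorem 4.2.** By Lemma A.5 and induction, $\Sigma_j$ is spanned at cost $N^j$. The same lemma then gives $s_h^{\mathrm{mult}}(n)\le(2n)^h$.

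For the lower bound, let $n\ge24h$ and put $k=\lfloor n/(4h)\rfloor$. Let $V_0=\{v_0\}$. For $1\le j<h$, let $V_j$ be a copy of $\{0,\dots,k\}$ with values $a(i)=2i-k$. Define
$$M_1[u,v_0]=k+a(u),\qquad M_j[u,i]=k2^k+a(u)(-1)^i\binom ki\quad(j\ge2).$$

These entries are nonnegative because $|a(u)|\le k$. Condition (T1) is immediate. Condition (T2) holds because the values in each layer $V_j$ with $j\ge1$ sum to zero. Condition (T3) holds with $k_j=k$ and $\delta_j(2i-k)=(-1)^i\binom ki$, since the $k$-th finite difference annihilates polynomials of degree less than $k$.

This tower has strength $k^{h-1}$ and at most $2kh\le n/2$ vertices below its top layer. With $q=1$ and $t=\lfloor n/8\rfloor$, both multigraphs have at most $n$ vertices. Proposition B.2 gives
$$s_h^{\mathrm{mult}}(n)\ge\big(\lfloor n/8\rfloor-2\big)\,\lfloor n/(4h)\rfloor^{h-1}=\Omega(n^h).\qquad∎$$
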